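# Convex Sinkhorn Geometry and Global $\sqrt n$-Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing limit theorems for geodesics in the Riemannian geometry of the Sinkhorn divergence assume that the minimizing geodesic is unique and that its endpoints are not conjugate. We ask whether the cost can be chosen so that these assumptions never fail, and we show that it can. It suffices that the Gibbs kernel be a complete Pick kernel. Examples include the cost $\varepsilon\log(1+|x-y|^2/\varepsilon)$ in any dimension, the cost $|x-y|$ on an interval, and costs of arbitrarily high Sobolev order. For such costs the Schrödinger system is solved by inverting one operator that depends linearly on the marginals. We deduce that the Sinkhorn divergence and its metric tensor are jointly convex, which is false for general costs, and that any two probability measures are joined by exactly one geodesic. In the Sobolev case the exponential map is injective, there are no conjugate points, and the empirical geodesic converges at rate $n^{-1/2}$ uniformly over all pairs of measures. For the cost $\log\cosh(x-y)$, joint convexity holds exactly when $\varepsilon\ge1$. At $\varepsilon=1$ the entropic cost has a closed form for arbitrary marginals, and the Sinkhorn divergence is a squared Hilbert distance.

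## 1 Introduction

Entropic optimal transport (EOT) is easier to compute and to estimate than optimal transport, and debiasing turns it into a positive definite loss, the Sinkhorn divergence $S_\varepsilon$ (Feydy et al., 2019). Lavenant et al. (2024) used the Hessian of $S_\varepsilon$ to define a geodesic distance $d_S$ on probability measures. Saidi et al. (2026) derived the geodesic equation of this geometry and proved $\sqrt n$-limit theorems for its exponential and logarithmic maps.

Their limit theorem for geodesics requires the population geodesic to be the only minimizer, to have nonconjugate endpoints, and to have a density bounded below. The first two conditions concern the global behavior of a nonlinear boundary value problem. Convexity would be the usual way to verify them, but Lavenant et al. (2024, Section 7.2) show that in general neither $S_\varepsilon$ nor its metric tensor is jointly convex. This leads to the question of this paper.

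> *Are there costs for which the Sinkhorn geometry has unique geodesics and no conjugate points, however far apart the measures are?*

The answer is yes, and the clue lies in the construction of Saidi et al. They recover a measure from an element $\beta$ of a reproducing kernel Hilbert space (RKHS) as the functional $\phi\mapsto\langle\beta,\phi\beta\rangle$. For complete Pick kernels, inverting this map is a spectral factorization problem. We use this to show that, informally,
$$
d_S^2(\mu_0,\mu_1)=\frac\varepsilon4\min\int_0^1\big\langle A(\mu_t)^{-1}\dot\mu_t,\dot\mu_t\big\rangle\,dt,
$$
where the operator $A(\mu)$ is uniformly positive and *linear* in $\mu$. This is the convex structure of the Benamou–Brenier formula, without its degeneracy.

*Contributions.* Our results are of two kinds.

1. *Analytical:* For Pick costs we linearize the Schrödinger system and prove joint convexity of $S_\varepsilon$, of the metric tensor and of $d_S^2$. We show that geodesics between arbitrary measures are unique and stable, and that uniqueness can fail for other smooth costs. For Pick costs in the setting of Saidi et al., the exponential map is a diffeomorphism onto its image.
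2. *Statistical:* We bound the risk of the geodesic between empirical measures with no assumption on the population. In the setting of Saidi et al., a Pick cost removes the uniqueness and nonconjugacy hypotheses from their limit theorem. Their estimator need not be measure-valued, and we show that the probability-valued empirical geodesic has the same Gaussian limit.

*Outline of the paper.* The rest of this section reviews prior work and introduces Pick costs. Section 2 states the linearization and convexity theorems, which are proved in Appendix A. Section 3 applies them to geodesics and to inference. Appendix B contains supplemental proofs.

### 1.1 Related Work

*Sinkhorn Geometry.* Feydy et al. (2019) proved convexity of $S_\varepsilon$ in each argument separately. Lavenant et al. (2024) proved existence of geodesics, and gave counterexamples to joint convexity and to the triangle inequality for $\sqrt{S_\varepsilon}$. Lavenant, Luckhardt and Schmitzer (2026) approximate geodesics by chains of divergences, Navas (2026) constructs local geodesics on smooth strata, and Brugnerotto et al. (2026) study the restriction of the geometry to Gaussians. For Gaussians, EOT has a closed form (Janati et al., 2020). We know of no earlier theorem giving joint convexity, or uniqueness of geodesics between all pairs of measures, for a class of costs.

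*Complete Pick Kernels.* The description of these kernels that we use is due to McCullough, Quiggin, and Agler and McCarthy (2000). Factorization of positive Toeplitz operators on Fock space goes back to Popescu (1995). Fock space factorization was applied to complete Pick spaces by Jury and Martin (2018) and Aleman et al. (2022). In the language of the latter paper, the function $B_\mu$ below is the free outer function with vector state $\mu$. Identity (4) is a standard computation of that theory. Its scalar case is the Wiener–Hopf factorization familiar from the $H$-equation of Chandrasekhar (1950). What we add is the application to EOT and its consequences.

*Convexity Methods.* Our energy formula is modeled on Benamou and Brenier (2000), and the stability proof adapts the monotonicity argument of Lasry and Lions (2007). Theorem 2.5(b) is a complex analogue of the Hilbert embedding of the Jensen–Shannon divergence (Fuglede and Topsøe, 2004).

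### 1.2 Notation

Throughout, $X$ is a compact metric space with a base point $x_0$, and $\mathcal P(X)$ carries the narrow topology. Hilbert spaces are real. We write $\xi(\phi)=\int\phi\,d\xi$. Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(X,c,\varepsilon)$. An operator $R$ is *bounded below* if $\inf_{\|f\|=1}\|Rf\|>0$. Among such operators, the invertible ones form an open and closed set in operator norm.

### 1.3 Preliminaries

*The Sinkhorn Divergence.* Fix $\varepsilon>0$. All costs $c$ are continuous and symmetric, and $k_c=e^{-c/\varepsilon}$ is positive definite and universal, with RKHS $\mathcal H_c$. The Schrödinger potentials $f=f_{\mu,\nu}$ and $g=g_{\mu,\nu}$ are the unique solution, subject to $f(x_0)=g(x_0)$, of
$$
e^{-f/\varepsilon}=\int k_c(\cdot,y)e^{g(y)/\varepsilon}d\nu(y),\qquad e^{-g/\varepsilon}=\int k_c(x,\cdot)e^{f(x)/\varepsilon}d\mu(x).\tag{1}
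$$
They depend continuously on $(\mu,\nu)$ in the uniform norm, and they are the first variations of $\mathrm{OT}_\varepsilon(\mu,\nu)=\mu(f)+\nu(g)$ (Feydy et al., 2019). Among measures with a given finite support the dependence is smooth, by the implicit function theorem. The optimal plan has density $k_{\mu,\nu}=e^{(f\oplus g-c)/\varepsilon}$ with respect to $\mu\otimes\nu$, and
$$
S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).
$$

*Riemannian Geometry.* We use the following facts from Lavenant et al. (2024, Sections 4 and 5). The function $\beta=B_\mu:=e^{-f_{\mu,\mu}/\varepsilon}$ lies on the unit sphere $\mathbb S$ of $\mathcal H_c$. The operator $\mathbf J_\beta$ on $\beta^\perp$ defined by
$$
\langle\mathbf J_\beta u,v\rangle=\mu(uv/\beta^2)\tag{2}
$$
has norm less than one. In the notation of Saidi et al., the metric tensor is
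$$
\tilde{\mathbf g}_\beta(v,v)=\tfrac\varepsilon2\big\langle(I+\mathbf J_\beta)(I-\mathbf J_\beta)^{-1}v,v\big\rangle,\qquad v\in\beta^\perp.\tag{3}
$$
A curve in $\mathcal P(X)$ is *admissible* if $\beta_t=B_{\mu_t}$ belongs to $H^1([0,1];\mathcal H_c)$. The number $d_S^2(\mu,\nu)$ is the least energy $\int_0^1\tilde{\mathbf g}_{\beta_t}(\dot\beta_t,\dot\beta_t)\,dt$ of an admissible curve from $\mu$ to $\nu$. Minimizers exist, and we call them *geodesics*. Like all energy minimizers, they have constant speed.

**Definition 1.1 (Sobolev costs).** A cost is *Sobolev* if $X\subset\mathbb R^d$ is a closed ball and $k_c(x,y)=\kappa(x-y)$, where $\kappa>0$ and $\widehat\kappa(\omega)\asymp(1+|\omega|^2)^{-s}$ for an integer $s>d/2$. It is *regular Sobolev* if moreover $s>j+d/2$ for some integer $j>d/2$.

For a Sobolev cost, $\mathcal H_c\simeq H^s(X)$ is a Banach algebra that contains the reciprocals of its strictly positive elements.

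*Ambient Geodesics.* Regular Sobolev costs are the setting of Saidi et al. (2026). The following facts come from their Section 3.1 and Appendix C.3. For $\beta\in\mathcal H_c$ define $M(\beta)\in\mathcal H_c^*$ by $M(\beta)(\phi)=\langle\beta,\phi\beta\rangle$, so that $M(B_\mu)=\mu$. For $\beta>0$ define $\mathbf J_\beta$ by (2), with $M(\beta)$ in place of $\mu$. The set
$$
U_+=\{\beta\in\mathcal H_c:\beta>0,\ \|\mathbf J_\beta\|<1\}
$$
is open and contains every $B_\mu$, and $M:U_+\to\mathcal H_c^*$ is a local diffeomorphism.

Formula (3) defines a smooth Riemannian metric on $U_+\cap\mathbb S$. Solutions of its Levi-Civita geodesic equation are called *ambient geodesics*. They need not correspond to measures. Let $\mathfrak D_\mu$ be the open set of $v\in B_\mu^\perp$ for which the ambient geodesic with initial data $(B_\mu,v)$ exists on $[0,1]$, and let $E(\mu,v)$ be its endpoint. The endpoints are *nonconjugate* if $\mathrm D_2E(\mu,v)$ is an isomorphism of tangent spaces.

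### 1.4 Preliminaries on Complete Pick Kernels

**Definition 1.2 (Pick costs).** We call $c$ a *Pick cost*, for the given $\varepsilon$, if every matrix $(e^{c(x_i,x_j)/\varepsilon})_{i,j\le n}$ has exactly one positive eigenvalue.

This is the McCullough–Quiggin criterion for $k_c$ to be a complete Pick kernel. Put $\psi=k_c(x_0,\cdot)/\sqrt{k_c(x_0,x_0)}$ and $k=k_c/(\psi\otimes\psi)$.

**Lemma 1.3 (Agler and McCarthy, 2000).** *The cost is Pick if and only if $1-1/k$ is positive semidefinite. In that case there are $\rho\in(0,1)$ and a continuous map $b:X\to\ell^2$ with*
$$
k(x,y)=\frac1{1-\langle b(x),b(y)\rangle},\qquad b(x_0)=0,\qquad |b|\le\rho.
$$

*Proof.* On a finite set containing $x_0$, the matrices $1/k$ and $1/k_c$ have the same inertia. Since $k(x_0,\cdot)=1$, the Schur complement of the $(x_0,x_0)$ entry of $1/k$ is $1/k-1$. This proves the equivalence. Take $b$ to be a feature map of $1-1/k$, and note that $|b(x)|^2=1-1/k(x,x)$. ∎

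Replacing $k_c$ by $k$ adds a separable term to the cost and leaves $S_\varepsilon$ and $k_{\mu,\nu}$ unchanged. The isometry $u\mapsto u/\psi$ from $\mathcal H_c$ onto the RKHS $\mathcal H$ of $k$ carries $B_\mu$, $M$, $\mathbf J_\beta$ and $\tilde{\mathbf g}$ to their counterparts. We therefore work with $k$ and $\mathcal H$ in the proofs.

**Example 1.4.** The following are Pick costs.

(a) The Cauchy cost $\varepsilon\log(1+|x-y|^2/\varepsilon)$ on a compact subset of $\mathbb R^d$. Here $e^{c/\varepsilon}$ is negative semidefinite on vectors with zero sum.

(b) The cost $|x-y|$ on $[0,a]$, for every $\varepsilon>0$. With $x_0=0$, the kernel $1-1/k=1-e^{-2\min(x,y)/\varepsilon}$ is the covariance of a time-changed Brownian motion.

(c) The cost $\log\cosh(x-y)$ on $[-a,a]$, for $\varepsilon\ge1$. With $x_0=0$ we have $k=(1-\tanh x\tanh y)^{-1/\varepsilon}$, and $1-(1-u)^{1/\varepsilon}$ has nonnegative Taylor coefficients.

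(d) The cost $\varepsilon\log\big(1+\lambda(1-\kappa_0(x-y))\big)$ on a ball, where $\lambda>0$ and $\kappa_0$ is a Matérn kernel of integer Sobolev order $s$ with $\kappa_0(0)=1$. Here $e^{c/\varepsilon}$ is a constant minus a positive definite kernel.

The cost in (b) is Sobolev with $s=1$. We check in Appendix B.1 that the cost in (d) is Sobolev of order $s$. Thus the setting of Saidi et al. contains Pick costs for every dimension, every ball and every order that it allows.

## 2 Convexity of the Sinkhorn Geometry

From now on $c$ is a Pick cost, except in Theorem 2.5 and Proposition 3.1.

### 2.1 Linearizing the Schrödinger System

We embed $\mathcal H$ in a larger space on which the nonlinearity of (1) disappears. Let $\mathcal F=\bigoplus_{n\ge0}(\ell^2)^{\otimes n}$ be the full Fock space. Write $f_n$ for the components of $f\in\mathcal F$, and put $\Omega=(1,0,0,\dots)$ and $\mathcal F_0=\Omega^\perp$. Define
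$$
e_x=\big(b(x)^{\otimes n}\big)_{n\ge0},\qquad f(x)=\langle f,e_x\rangle,\qquad m_\xi=\int e_x\,d\xi(x),
$$
where $\xi$ is a signed measure. Since $\langle e_x,e_y\rangle=k(x,y)$, we identify $\mathcal H$ with the closed span of the $e_x$. The function $f(\cdot)$ is then the orthogonal projection of $f$ onto $\mathcal H$. Moreover $\Omega=e_{x_0}$ is the constant function $1$, and $m_\xi$ is the kernel mean embedding of $\xi$. Put $\mathcal H_0=\mathcal H\cap\mathcal F_0$.

Let $\mathcal A$ be the space of $a\in\mathcal F$ whose components are symmetric tensors and satisfy $\|a\|_1:=\sum_n\|a_n\|<\infty$. The map $x\mapsto e_x$ is continuous into $\mathcal A$, with $\|e_x\|_1\le(1-\rho)^{-1}$. For $a\in\mathcal A$ define operators on $\mathcal F$ by
$$
R_af=f\otimes a,\qquad G(a)=R_a-\tfrac12a_0I,\qquad T(a)=G(a)+G(a)^*,
$$
$$
\langle Q(a)f,h\rangle=\sum_{i,j}\langle a_{i+j},f_i\otimes h_j\rangle.
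$$
All four are linear in $a$, and $R_a$, $G(a)$ and $Q(a)$ have norm at most $\|a\|_1$. We write $G_\xi,T_\xi,Q_\xi$ when $a=m_\xi$. Directly from the definitions,
$$
(R_af)(x)=f(x)a(x),\qquad R_a^*e_x=a(x)e_x,\qquad\langle Q_\xi f,h\rangle=\int f(x)h(x)\,d\xi(x).
$$

The self-adjoint operators $T(a)$ and $Q(a)$ both send $\Omega$ to $a$, so their difference preserves $\mathcal F_0$. We may therefore define, on $\mathcal F\oplus\mathcal F_0$,
$$
A(a)=\big(T(a)+Q(a)\big)\oplus\big(T(a)-Q(a)\big)\big|_{\mathcal F_0}.
$$
This operator is linear in $a$, and $\|A(a)\|\le3\|a\|_1$.

**Lemma 2.1 (Factorization and positivity).** *For signed measures $\alpha_1,\alpha_2$ and $\beta_i=m_{\alpha_i}$,*
$$
R_{\beta_2}^*R_{\beta_1}=G_{\beta_2\alpha_1}+G_{\beta_1\alpha_2}^*.\tag{4}
$$
*With $\gamma=\frac{1-\rho}{1+\rho}$, every $\mu\in\mathcal P(X)$ satisfies $T_\mu\ge\gamma I$, $T_\mu-Q_\mu\ge0$ and $A(m_\mu)\ge\gamma I$.*

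**Theorem 2.2 (The linear Schrödinger system).** *Let $\mu,\nu\in\mathcal P(X)$, $\beta_1=e^{-g_{\mu,\nu}/\varepsilon}$ and $\beta_2=e^{-f_{\mu,\nu}/\varepsilon}$. Then $R_{\beta_1}$ and $R_{\beta_2}$ are invertible, $R_{\beta_2}^*R_{\beta_1}=G_\mu+G_\nu^*$, and*
$$
k_{\mu,\nu}(x,y)=\big\langle(G_\mu+G_\nu^*)^{-1}e_x,e_y\big\rangle.
$$

Both results are proved in Appendix A.1.

### 2.2 Joint Convexity

The factorization lets us compare the Hessians of the three terms of $S_\varepsilon$, although they are computed at three different transport plans.

**Theorem 2.3 (Convexity of the divergence).** *The map $(\mu,\nu)\mapsto S_\varepsilon(\mu,\nu)$ is jointly convex on $\mathcal P(X)^2$.*

The proof is in Appendix A.2. In particular, the chain energy $N\sum_jS_\varepsilon(\mu_j,\mu_{j+1})$ of Lavenant, Luckhardt and Schmitzer (2026) is convex in all of its links at once.

The metric tensor has an explicit convex form. For $u\in\mathcal H_0$ put $\iota u=(u,u)\in\mathcal F\oplus\mathcal F_0$. Whenever $A(m)$ is positive and invertible, set
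$$
L(m,u)=\langle A(m)^{-1}\iota u,\iota u\rangle=\sup_z\big\{2\langle\iota u,z\rangle-\langle A(m)z,z\rangle\big\}.
$$
As a supremum of linear functions of $(m,u)$, it is jointly convex.

**Theorem 2.4 (A Benamou–Brenier formula).** *A curve $(\mu_t)$ is admissible if and only if $m_t=m_{\mu_t}$ belongs to $H^1([0,1];\mathcal H)$. In that case*
$$
\tilde{\mathbf g}_{\beta_t}(\dot\beta_t,\dot\beta_t)=\tfrac\varepsilon4L(m_t,\dot m_t)\qquad\text{for a.e. }t.
$$
*Consequently the energy is convex in the curve, $d_S^2$ is jointly convex, and $d_S(\mu,\nu)\asymp\|m_\mu-m_\nu\|$.*

The proof is in Appendix A.3.

### 2.3 An Exactly Solvable Cost

For the log-cosh cost, the range of $\varepsilon$ given by the Pick condition is optimal. At its endpoint the Fock space reduces to the Hardy space of the disc.

**Theorem 2.5 (The log-cosh cost).** *Let $X=[-a,a]$ with $a>0$, and let $c(x,y)=\log\cosh(x-y)$.*

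*(a) The divergence $S_\varepsilon$ is jointly convex if and only if $\varepsilon\ge1$.*

*(b) Let $\varepsilon=1$ and $F_\mu(z)=\frac12\int\frac{1+z\tanh x}{1-z\tanh x}\,d\mu(x)$. Write $\int_{\mathbb T}$ for the average over $|z|=1$. For all $\mu,\nu\in\mathcal P(X)$,*
$$
\mathrm{OT}_1(\mu,\nu)=\int\log\cosh\,d(\mu+\nu)-\int_{\mathbb T}\big(F_\mu+\overline{F_\nu}\big)\log\big(F_\mu+\overline{F_\nu}\big),
$$
$$
S_1(\mu,\nu)=\frac12\int_{\mathbb T}\int_0^\infty\big|e^{-tF_\mu}-e^{-tF_\nu}\big|^2\,\frac{dt}{t^2}.
$$
*In particular, $\sqrt{S_1}$ is a metric that embeds isometrically in a Hilbert space.*

The proof is in Appendix A.4.

## 3 Geodesics and Limit Theorems via Convexity

### 3.1 Uniqueness and Stability

Uniqueness of geodesics requires some condition on the cost.

**Proposition 3.1 (Nonuniqueness).** *There is a smooth cost on a union of two intervals, with positive definite and universal Gibbs kernel, for which some pair of measures is joined by more than one geodesic.*

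For Pick costs, stability depends on how $\|\cdot\|_1$ compares with the Hilbert norm. In the Sobolev case the two are equivalent on $\mathcal H$.

**Lemma 3.2.** *For a Sobolev Pick cost, $\|u\|_1\le C\|u\|$ for all $u\in\mathcal H$.*

These two statements are proved in Appendices B.2 and B.3.

**Theorem 3.3 (Uniqueness and stability of geodesics).** *Any two measures in $\mathcal P(X)$ are joined by exactly one geodesic. If $(\mu_t)$ and $(\mu_t')$ are geodesics and $\delta=d_S(\mu_0,\mu_0')+d_S(\mu_1,\mu_1')>0$, then*
$$
\sup_td_S(\mu_t,\mu_t')\le C\delta\exp\Big(C\sqrt{\log(e+1/\delta)}\Big).
$$
*If the cost is also Sobolev, then $\sup_td_S(\mu_t,\mu_t')\le C\delta$.*

*Proof.* Let $m,m'$ be the embeddings of any two geodesics, allowing $\delta=0$. Define the momenta $z=A(m)^{-1}\iota\dot m$ and $z'=A(m')^{-1}\iota\dot m'$. Geodesics have constant speed and $d_S$ is bounded. Lemma 2.1 and Theorem 2.4 therefore bound $z,z',\dot m,\dot m'$ by a constant.

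Put $\sigma=m'-m$ and $\zeta=z'-z$, and let $\bar m=(m+m')/2$ and $\bar z=(z+z')/2$. Linearity of $A$ gives
$$
\iota\dot\sigma=A(\bar m)\zeta+A(\sigma)\bar z.\tag{5}
$$

*Monotonicity.* Let $\theta\in C_c^\infty(0,1)$ be nonnegative. For small $r>0$, the curves $m+r\theta\sigma$ and $m'-r\theta\sigma$ are embeddings of admissible curves. Differentiating their energies at $r=0$ gives
$$
\int_0^1\Big[2\langle z',\iota\partial_t(\theta\sigma)\rangle-\theta\langle A(\sigma)z',z'\rangle\Big]dt\le0\le\int_0^1\Big[2\langle z,\iota\partial_t(\theta\sigma)\rangle-\theta\langle A(\sigma)z,z\rangle\Big]dt.
$$
Subtract the two sides and use (5). The terms containing $A(\sigma)$ cancel, and with $w=\langle\zeta,\iota\sigma\rangle$ we obtain
$$
\int_0^1\Big[\dot\theta w+\theta\langle A(\bar m)\zeta,\zeta\rangle\Big]dt\le0.
$$
Thus $w$ agrees almost everywhere with a nondecreasing function. Choose $t_*\in[0,1]$ such that $w\le0$ a.e. before $t_*$ and $w\ge0$ a.e. after $t_*$.

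*Truncation.* Let $\Pi$ be the projection onto tensors of degree at most $D$. With $\Lambda=\sqrt{D+1}$ and $\tau=\rho^{D+1}/(1-\rho)$, we have
$$
\|\Pi u\|_1\le\Lambda\|u\|\quad(u\in\mathcal H),\qquad\|m_\mu-\Pi m_\mu\|_1\le\tau\quad(\mu\in\mathcal P(X)).
$$
Take $D\ge D_0$, where $D_0\ge1$ is large enough that $3\tau\le\gamma/2$. In the Sobolev case, Lemma 3.2 lets us take instead $\Pi=I$, $\tau=0$ and a constant $\Lambda\ge1$.

In either case $P=A(\Pi\bar m)$ satisfies $\frac\gamma2I\le P\le CI$ and $\|\dot P\|\le C\Lambda$. Hence $N=\langle P^{-1}\iota\sigma,\iota\sigma\rangle$ is Lipschitz in $t$, and $N\asymp\|\sigma\|^2$.

*The Grönwall argument.* By (5), $\|\iota\dot\sigma-P\zeta\|\le C(\Lambda\|\sigma\|+\tau)$. Since
$$
\dot N=2\langle\iota\dot\sigma,P^{-1}\iota\sigma\rangle-\langle\dot PP^{-1}\iota\sigma,P^{-1}\iota\sigma\rangle,
$$
it follows that $|\dot N-2w|\le C\Lambda(N+\tau^2)$. Apply Grönwall's inequality forward on $[0,t_*]$ and backward on $[t_*,1]$. This gives $\sup_tN_t\le e^{C\Lambda}(N_0+N_1+\tau^2)$, which proves the Sobolev case. In general it gives
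$$
\sup_td_S(\mu_t,\mu'_t)\le Ce^{C\sqrt D}(\delta+\rho^D)\qquad\text{for all }D\ge D_0.\tag{6}
$$
If $\delta=0$, letting $D\to\infty$ proves uniqueness. Otherwise take $D=D_0+\lceil\log(e+1/\delta)/\log(1/\rho)\rceil$. ∎

### 3.2 The Exponential Map

Convexity persists outside $\mathcal P(X)$, so it also controls ambient geodesics.

**Theorem 3.4 (Global invertibility of the exponential map).** *Let $c$ be a regular Sobolev Pick cost and let $\mu\in\mathcal P(X)$. Then $E(\mu,\cdot)$ is injective on $\mathfrak D_\mu$, and $\mathrm D_2E(\mu,v)$ is an isomorphism for every $v\in\mathfrak D_\mu$. Every ambient geodesic that stays in $B[\mathcal P(X)]$ is minimizing.*

*Proof.* Let $m(\beta)\in\mathcal H$ be the Riesz representative of $M(\beta)$. Let $\mathcal U$ be the connected component of $U_+\cap\mathbb S$ that contains $B[\mathcal P(X)]$. By Lemma 3.2, $L$ is a smooth Riemannian metric on
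$$
\mathcal O=\{m\in\Omega+\mathcal H_0:A(m)\text{ is positive and invertible}\},
$$
which is a convex open subset of $\Omega+\mathcal H_0$.

*Extending the energy formula.* We claim that $\beta\mapsto m(\beta)$ is a local isometry from $(\mathcal U,\tilde{\mathbf g})$ to $(\mathcal O,\frac\varepsilon4L)$. The identities
$$
T(m(\beta))=R_\beta^*R_\beta,\qquad\langle Q(m(\beta))f,h\rangle=M(\beta)\big(f(\cdot)h(\cdot)\big)
$$
hold when $\beta=m_\alpha$ for a signed measure $\alpha$, by (4). By density and Lemma 3.2, they hold for all $\beta\in\mathcal H$.

Let $\beta\in U_+$. Since $M$ is a local diffeomorphism, $m(\beta)-r\Omega=m(\beta')$ for some $r>0$ and some $\beta'$. As $T(\Omega)=I$, this gives $R_\beta^*R_\beta=rI+R_{\beta'}^*R_{\beta'}$, so $R_\beta$ is bounded below. It is invertible at $\beta=\Omega$, and hence on all of $\mathcal U$.

The computation (8)–(9) in Appendix A.3 now applies with $M(\beta)$ in place of $\mu$. By (8) and $\|\mathbf J_\beta\|<1$, the operator $T+Q$ is positive and invertible. Since $R_\beta\Omega=\beta$, we also have
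$$
\langle(T-Q)f,f\rangle\ge(1-\|\mathbf J_\beta\|)\inf_{r\in\mathbb R}\|R_\beta(f-r\Omega)\|^2,
$$
so $T-Q$ is coercive on $\mathcal F_0$. Thus $m(\beta)\in\mathcal O$, and (9) proves the claim.

*An exact expansion.* Write $\mathscr E(m)=\int_0^1L(m,\dot m)\,dt$. Let $m$ be the image of an ambient geodesic in $\mathcal U$, and put $z=A(m)^{-1}\iota\dot m$. By the claim, $m$ is a critical point of $\mathscr E$:
$$
\int_0^1\Big[2\langle z,\iota\dot\phi\rangle-\langle A(\phi)z,z\rangle\Big]dt=0\qquad\text{for all }\phi\in H_0^1([0,1];\mathcal H_0).
$$
Put $\mathcal D\phi=\iota\dot\phi-A(\phi)z$. Suppose that $m'=m+\phi$ takes values in $\mathcal O$. Then $\mathcal D\phi=\iota\dot m'-A(m')z$, and completing the square gives
$$
L(m',\dot m')=L(m,\dot m)+2\langle z,\iota\dot\phi\rangle-\langle A(\phi)z,z\rangle+\langle A(m')^{-1}\mathcal D\phi,\mathcal D\phi\rangle.
$$
Therefore
$$
\mathscr E(m')-\mathscr E(m)=\int_0^1\langle A(m')^{-1}\mathcal D\phi,\mathcal D\phi\rangle\,dt,\qquad\|\mathcal D\phi\|_{L^2}\asymp\|\phi\|_{H^1}.\tag{7}
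$$
The norm equivalence follows from $\|A(\phi)z\|\le C\|\phi\|\|z\|$, the condition $\phi_0=0$ and Grönwall's inequality. Its constants depend on the curve only through a bound on $\sup_t\|z_t\|$.

By (7), $m$ is the strict global minimizer of $\mathscr E$ among curves in $\mathcal O$ with its endpoints. This proves the last assertion. If $E(\mu,v)=E(\mu,v')$, the two ambient geodesics must have the same image $m$. Differentiating at $t=0$ gives $v=v'$.

*Nonconjugacy.* Under a variation $\sigma$ of $m$, the variation of $z$ is $A(m)^{-1}\mathcal D\sigma$. Hence $\sigma$ solves the linearized geodesic equation if and only if
$$
\int_0^1\langle A(m)^{-1}\mathcal D\sigma,\mathcal D\phi\rangle\,dt=0\qquad\text{for all }\phi\in H_0^1([0,1];\mathcal H_0).
$$
This bilinear form is bounded, and it is coercive on $H_0^1$ by (7). By the Lax–Milgram theorem, for each $y\in\mathcal H_0$ there is exactly one $H^1$ solution with $\sigma_0=0$ and $\sigma_1=y$. The solution is classical, because the coefficients are smooth and the leading one, $\iota^*A(m)^{-1}\iota$, is invertible. The bounded map $\dot\sigma_0\mapsto\sigma_1$ is therefore bijective. In the coordinates $m$, this map is $\mathrm D_2E(\mu,v)$. ∎

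### 3.3 Rates and Central Limit Theorems

Let $\hat\mu_n$ and $\hat\nu_n$ be the empirical measures of independent i.i.d. samples of size $n$ from $\mu$ and $\nu$. Let $(\mu_t)$ be the geodesic from $\mu$ to $\nu$, and let $(\hat\mu_{n,t})$ be the geodesic from $\hat\mu_n$ to $\hat\nu_n$. By Theorem 3.3, the latter is a well-defined continuous function of the data.

**Corollary 3.5 (Uniform rates).** *For $n\ge2$,*
$$
\sup_{\mu,\nu\in\mathcal P(X)}\mathbb E\sup_td_S^2(\hat\mu_{n,t},\mu_t)\le\frac Cn\,e^{C\sqrt{\log n}}.
$$
*If the cost is also Sobolev, the bound improves to $C/n$.*

*Proof.* We have $\mathbb E\|m_{\hat\mu_n}-m_\mu\|^2\le\max_xk(x,x)/n$, and likewise for $\nu$. Apply (6) with $D=D_0+\lceil\log n/\log(1/\rho)\rceil$, or the Lipschitz bound of Theorem 3.3. ∎

For regular Sobolev costs, Saidi et al. estimate $(B_{\mu_t})$ by the ambient geodesic $\hat\beta_n=\exp_{\hat\mu_n}(\log_{\hat\mu_n}\hat\nu_n)$. Under the three hypotheses recalled in the introduction, their Theorems 3.5 and 3.6 state that $\sqrt n(\hat\beta_{n,t}-B_{\mu_t})$ has a centered Gaussian limit in $C^1([0,1];\mathcal H_c)$. The convergence holds jointly with that of the logarithm and the squared distance, and the bootstrap is consistent.

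**Theorem 3.6 (Limit theory for the empirical geodesic).** *Let $c$ be a regular Sobolev Pick cost and let $\mu\ne\nu$. Suppose that $\mu_t$ has a Lebesgue density bounded below by a positive constant, uniformly in $t$. Then the hypotheses of those two theorems hold, and*
$$
\sup_t\|B_{\hat\mu_{n,t}}-\hat\beta_{n,t}\|=o_{\mathbb P}(n^{-1/2}).
$$
*In particular, the probability-valued estimator has the same Gaussian limit in $C([0,1];\mathcal H_c)$.*

*Proof.* A geodesic whose density is uniformly positive is an ambient geodesic (Saidi et al., 2026, Proposition 2.12). Theorems 3.3 and 3.4 supply uniqueness of the minimizer, uniqueness of the logarithm, and nonconjugacy.

Let $y$ denote a pair of endpoints in $\Omega+\mathcal H_0$ near $y^*=(m_\mu,m_\nu)$. By nonconjugacy and the implicit function theorem, they are joined by the image $\tilde m^y$ of an ambient geodesic, and $y\mapsto\tilde m^y$ is $C^1$ into $C^1([0,1];\mathcal H)$. When $y$ comes from probability measures, let $m^y$ be the embedded geodesic and put $\Delta(y)=\sup_t\|m_t^y-\tilde m_t^y\|$. Then $\Delta(y^*)=0$, and $\Delta$ is Lipschitz near $y^*$ by Theorem 3.3.

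Let $V$ consist of the embeddings of bounded densities with zero integral. Only constants are orthogonal to $V$, so $V$ is dense in $\mathcal H_0$. Fix $v\in V^2$, put $y=y^*+rv$, and write $\tilde m^y=m^{y^*}+r\sigma+o(r)$. Given $\eta>0$, choose a piecewise linear path $\sigma'$ with nodes in $V$, endpoints $v$, and $\|\sigma'-\sigma\|_{H^1}\le\eta$.

For small $r>0$, the density bound makes $m^{y^*}+r\sigma'$ probability-valued, so its energy is at least that of $m^y$. Apply (7) at $\tilde m^y$ to both curves. Since $\gamma I\le A\le CI$ along both,
$$
\|m^y-\tilde m^y\|_{H^1}\lesssim\|m^{y^*}+r\sigma'-\tilde m^y\|_{H^1}\le r\eta+o(r).
$$
As $\eta$ is arbitrary, $\Delta(y^*+rv)=o(r)$ for each $v\in V^2$.

Let $\hat y_n=(m_{\hat\mu_n},m_{\hat\nu_n})$. The sequence $\sqrt n(\hat y_n-y^*)$ is uniformly tight in $\mathcal H_0^2$ by the Hilbert space central limit theorem. Any compact set is covered by finitely many arbitrarily small balls centered in $V^2$. The Lipschitz property therefore gives $\sqrt n\,\Delta(\hat y_n)\to0$ in probability. Finally, both estimators converge uniformly to the compact curve $(B_{\mu_t})$, along which $M$ has uniformly Lipschitz local inverses. This transfers the estimate to the $\beta$ variable. ∎

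## 4 Discussion

For Pick costs the Sinkhorn geodesic problem is convex and has a unique, stable solution for all endpoints. Three limitations remain.

First, our results do not cover the quadratic cost, for which $1-1/k=1-e^{-2\langle x,y\rangle/\varepsilon}$ is not positive semidefinite on a ball. We also make no claim for the unmodified Matérn cost. The Pick condition is sharp within the log-cosh family, but we do not claim that it is necessary in general.

Second, the Gaussian limit in Theorem 3.6 still assumes a density lower bound, although the rates in Corollary 3.5 do not.

Third, we do not know whether the factor $e^{C\sqrt{\log n}}$ is needed for analytic costs such as the Cauchy cost.

## Appendix A: Proofs for Section 2

### A.1 Proofs of Lemma 2.1 and Theorem 2.2

*Proof of Lemma 2.1.* Let $r_xf=f\otimes b(x)$. Then $r_y^*r_x=\langle b(x),b(y)\rangle I$ and $R_{e_x}=(I-r_x)^{-1}$. Hence
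$$
G(e_x)+G(e_y)^*=R_{e_y}^*\big[(I-r_y^*)+(I-r_x)-(I-r_y^*)(I-r_x)\big]R_{e_x}=\frac{R_{e_y}^*R_{e_x}}{k(x,y)}.
$$
Multiplying by $k(x,y)$ and integrating against $d\alpha_1(x)\,d\alpha_2(y)$ gives (4).

Take $y=x$. Since $\|f\|\le(1+|b(x)|)\|R_{e_x}f\|$ and $\|e_x\|^{-2}=1-|b(x)|^2$,
$$
\langle T(e_x)f,f\rangle=\frac{\|R_{e_x}f\|^2}{\|e_x\|^2}\ge\gamma\|f\|^2.
$$
Since $R_{e_x}\Omega=e_x$ and $\langle R_{e_x}f,e_x\rangle=f(x)\|e_x\|^2$, we also have
$$
\langle T(e_x)f,f\rangle-f(x)^2=\frac{\|R_{e_x}(f-f(x)\Omega)\|^2}{\|e_x\|^2}\ge\gamma\|f-f(x)\Omega\|^2.
$$
The right side is at least $\gamma\|f\|^2$ when $f\in\mathcal F_0$. Integrate both inequalities against $\mu$, and note that $Q_\mu\ge0$. ∎

*Proof of Theorem 2.2.* Put $\alpha_1=\mu/\beta_2$ and $\alpha_2=\nu/\beta_1$. System (1) says that $\beta_i=m_{\alpha_i}$, so (4) gives the factorization. Moreover,
$$
\langle R_{\beta_1}f,R_{\beta_2}f\rangle=\tfrac12\langle(T_\mu+T_\nu)f,f\rangle\ge\gamma\|f\|^2,
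$$
so both factors are bounded below. They depend continuously on $(\mu,\nu)$ in operator norm, because the potentials do so uniformly and $x\mapsto e_x$ is continuous into $\mathcal A$. They equal $I$ when $\mu=\nu=\delta_{x_0}$. As $\mathcal P(X)^2$ is connected, they are always invertible. Finally,
$$
\big\langle(R_{\beta_2}^*R_{\beta_1})^{-1}e_x,e_y\big\rangle=\big\langle(R_{\beta_2}^*)^{-1}e_x,(R_{\beta_1}^*)^{-1}e_y\big\rangle=\frac{k(x,y)}{\beta_2(x)\beta_1(y)}=k_{\mu,\nu}(x,y).\qquad∎
$$

### A.2 Proof of Theorem 2.3

By continuity of $S_\varepsilon$, it suffices to treat measures with a common finite support. Let $\xi,\eta$ be signed measures of mass zero on that support. Dots denote derivatives at $t=0$ along $(\mu+t\xi,\nu+t\eta)$.

*The Hessian of EOT.* Let $\Phi=-\mathrm{OT}_\varepsilon/\varepsilon$, so that $\dot\Phi=\xi(\log\beta_2)+\eta(\log\beta_1)$. Put
$$
W=G_\mu+G_\nu^*,\qquad p=R_{\beta_1}^{-1}\dot\beta_1,\qquad q=R_{\beta_2}^{-1}\dot\beta_2.
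$$
As functions, $p=\dot\beta_1/\beta_1$ and $q=\dot\beta_2/\beta_2$. Hence $\ddot\Phi=\langle m_\xi,q\rangle+\langle m_\eta,p\rangle$. Differentiating $\mu=\beta_2\alpha_1$ gives, for $\phi\in\mathcal F$,
$$
\langle m_\xi,\phi\rangle=\dot\alpha_1(\phi\beta_2)+\mu(\phi q)=\langle\dot\beta_1,R_{\beta_2}\phi\rangle+\langle Q_\mu q,\phi\rangle.
$$
Thus $m_\xi=Wp+Q_\mu q$, and in the same way $m_\eta=Q_\nu p+W^*q$. With $u=(p,q)$, this reads
$$
Zu=(m_\eta,m_\xi),\qquad\ddot\Phi=\langle Zu,u\rangle,\qquad Z=\begin{pmatrix}Q_\nu&W^*\\W&Q_\mu\end{pmatrix}.
$$
In the special case $\nu=\mu$, $\eta=\xi$ we have $p=q$, and therefore $\ddot\Phi=2\langle(T_\mu+Q_\mu)^{-1}m_\xi,m_\xi\rangle$.

*Comparing the three terms.* These formulas give
$$
\ddot S_\varepsilon/\varepsilon=\langle(T_\mu+Q_\mu)^{-1}m_\xi,m_\xi\rangle+\langle(T_\nu+Q_\nu)^{-1}m_\eta,m_\eta\rangle-\langle Zu,u\rangle.
$$
A positive invertible operator $P$ satisfies $\langle P^{-1}m,m\rangle\ge2\langle m,a\rangle-\langle Pa,a\rangle$ for every $a$. Apply this to the first two terms with $a=(p+q)/2$, and put $\bar u=(a,a)$. Because $W+W^*=T_\mu+T_\nu$, we obtain
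$$
\ddot S_\varepsilon/\varepsilon\ge2\langle Zu,\bar u\rangle-\langle Z\bar u,\bar u\rangle-\langle Zu,u\rangle=-\langle Z(u-\bar u),u-\bar u\rangle.
$$
Here $u-\bar u=(h,-h)$ with $h=(p-q)/2$. The right side therefore equals
$$
\langle(T_\mu-Q_\mu)h,h\rangle+\langle(T_\nu-Q_\nu)h,h\rangle,
$$
which is nonnegative by Lemma 2.1. ∎

### A.3 Proof of Theorem 2.4

*Admissible curves.* Let $\beta=B_\mu=m_\alpha$ and $\beta'=B_\nu=m_{\alpha'}$, where $\mu=\beta\alpha$ and $\nu=\beta'\alpha'$. For $\phi\in\mathcal F$,
$$
\langle m_\mu-m_\nu,\phi\rangle=\langle\beta-\beta',R_\beta\phi\rangle+\alpha'\big((\beta-\beta')\phi\big).
$$
The operators $R_\beta$ and $R_\beta^{-1}$ are uniformly bounded, because $R_\beta^*R_\beta=T_\mu$. The mass of $\alpha'$ is at most $\sqrt2$, because $\|\beta'\|=1$ and $k\ge1/2$. Hence $\|m_\mu-m_\nu\|\lesssim\|\beta-\beta'\|$.

For the reverse bound take $\phi=R_\beta^{-1}(\beta-\beta')$. The first term becomes $\|\beta-\beta'\|^2$, and the second becomes $\alpha'((\beta-\beta')^2/\beta)\ge0$. The correspondence $B_\mu\leftrightarrow m_\mu$ is thus bi-Lipschitz, and it preserves $H^1$ curves. Along such a curve, taking difference quotients in the last display gives, for a.e. $t$,
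$$
\langle\dot m,\phi\rangle=\langle\dot\beta,R_\beta\phi\rangle+\mu(\dot\beta\phi/\beta).
$$

*The metric tensor.* Write $R=R_\beta$, $T=T_\mu$, $Q=Q_\mu$ and $J=(R^*)^{-1}QR^{-1}$, so that $\langle Jf,h\rangle=\mu(fh/\beta^2)$. The self-adjoint operator $J$ vanishes on $\mathcal H^\perp$, fixes $\beta$, and restricts to $\mathbf J_\beta$ on $\mathcal H\cap\beta^\perp$. We have
$$
T\pm Q=R^*(I\pm J)R,\qquad\dot m=R^*(I+J)\dot\beta.\tag{8}
$$
The equations $(T\pm Q)f_\pm=\dot m$ are therefore solved by
$$
f_+=R^{-1}\dot\beta,\qquad f_-=R^{-1}(I-\mathbf J_\beta)^{-1}(I+\mathbf J_\beta)\dot\beta.
$$
Projecting $f_-$ onto $\mathcal F_0$ changes neither its equation nor its pairing with $\dot m\in\mathcal H_0$. Thus
$$
L(m,\dot m)=\langle\dot m,f_++f_-\rangle=2\big\langle(I+\mathbf J_\beta)\dot\beta,(I-\mathbf J_\beta)^{-1}\dot\beta\big\rangle=\tfrac4\varepsilon\,\tilde{\mathbf g}_\beta(\dot\beta,\dot\beta).\tag{9}
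$$

Convexity of the energy follows from that of $L$, and mixing two geodesics shows that $d_S^2$ is jointly convex. Finally, $\gamma I\le A(m_\mu)\le3(1-\rho)^{-1}I$ gives $L(m_\mu,u)\asymp\|u\|^2$. Since line segments are admissible, $d_S(\mu,\nu)\asymp\|m_\mu-m_\nu\|$. ∎

### A.4 Proof of Theorem 2.5

We remove the separable term $\log\cosh x+\log\cosh y$ from the cost and use $\tanh x$ as the coordinate, renaming it $x$. Then $X$ is a symmetric interval in $(-1,1)$ and $k(x,y)=(1-xy)^{-\lambda}$, where $\lambda=1/\varepsilon$.

*Part (a).* For $\lambda\le1$ apply Theorem 2.3. Let $\lambda>1$, and suppose that $S_\varepsilon$ is jointly convex. Put $H_\mu\xi=\int k_{\mu,\mu}(x,\cdot)\,d\xi(x)$ and $K_\mu\phi=H_\mu(\phi\mu)$. Lavenant et al. (2024, Section 3.1) prove that
$$
\lim_{t\to0}\frac{S_\varepsilon(\mu,\mu+t\xi)}{t^2}=\frac\varepsilon2\,\mathfrak g_\mu(\xi),\qquad\mathfrak g_\mu(\xi):=\xi\big((I-K_\mu^2)^{-1}H_\mu\xi\big),
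$$
whenever $\mu+t\xi\in\mathcal P(X)$ for small $|t|$. The inverse is taken modulo constants. So $\mathfrak g_\mu(\xi)$ is jointly convex in finitely supported $\mu$ and $\xi$ with $\xi(1)=0$. This follows directly when $\mu$ charges every point of a given finite set carrying $\xi$, and by continuity otherwise.

For fixed $p$, the partial supremum $\Psi(\mu)=\sup_\xi\{2\xi(p)-\mathfrak g_\mu(\xi)\}$ is then concave in $\mu$. Write $\beta=B_\mu$ and $\alpha=\mu/\beta$. The RKHS $\mathcal H_\mu$ of $k_{\mu,\mu}$ has norm $\|p\|_{\mathcal H_\mu}=\|p\beta\|$, and the functions $H_\mu\xi$ are dense in its subspace $1^\perp$. Hence, when $p\beta\in\mathcal H$,
$$
\Psi(\mu)=\langle p,(I-K_\mu^2)p\rangle_{\mathcal H_\mu}=\|p\beta\|^2-\iint k(x,y)p(x)p(y)\,d\alpha(x)\,d\alpha(y).
$$

Expand $k=\sum_na_nx^ny^n$. The monomials are orthogonal in $\mathcal H$, with $\|x^n\|^2=1/a_n$. Take $p=x^2$, a small $h>0$, and $u=k(h,\cdot)-1$. For small $t\ge0$, the unit vector $\beta=(1-t^2\|u\|^2)^{1/2}+tu$ is the kernel embedding of a nonnegative measure $\alpha$ on $\{0,h\}$ with $\alpha(\{h\})=t$. It corresponds to $\mu=(1-r)\delta_0+r\delta_h$ with $r=t+O(t^2)$. Since $p\perp pu$,
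$$
\Psi(\mu)=\|p\|^2+t^2\Big(\|pu\|^2-\|u\|^2\|p\|^2-h^4k(h,h)\Big).
$$
Using $a_1=\lambda$ and $a_3=a_2(\lambda+2)/3$, the bracket equals
$$
h^2\Big(\frac{a_1^2}{a_3}-\frac{a_1}{a_2}\Big)+O(h^4)=\frac{2\lambda(\lambda-1)}{a_2(\lambda+2)}\,h^2+O(h^4),
$$
which is positive for small $h$. As a function of $r$, $\Psi$ thus has zero right derivative at $0$ and exceeds its initial value for small $r>0$. This contradicts concavity.

*Part (b).* Now $\lambda=1$. With $\alpha_i$ as in Appendix A.1, the functions $\beta_i(z)=\int(1-xz)^{-1}d\alpha_i(x)$ are holomorphic near the closed unit disc and have positive real part there. The same is true of $F_\mu$ and $F_\nu$. For $|z|=1$,
$$
\frac1{(1-xz)(1-y\bar z)}=k(x,y)\Big(\frac1{1-xz}+\frac1{1-y\bar z}-1\Big).
$$
Integrating against $\alpha_1\otimes\alpha_2$ gives $\beta_1\overline{\beta_2}=F_\mu+\overline{F_\nu}=:W$. The principal logarithms therefore satisfy $\log W=\log\beta_1+\overline{\log\beta_2}$. For $\phi$ holomorphic near the closed disc, Cauchy's formula gives $\int_{\mathbb T}W\phi=\nu(\phi)$ and $\int_{\mathbb T}W\bar\phi=\overline{\mu(\phi)}$. Hence
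$$
\int_{\mathbb T}W\log W=\nu(\log\beta_1)+\mu(\log\beta_2),
$$
which is minus the entropic cost for the kernel $k$. Restoring the separable term gives the first formula.

Let $h(w)=w\log w$, so that $h''(w)=\int_0^\infty e^{-tw}dt$ for $\operatorname{Re}w>0$. For $p,q$ in the right half-plane put $w_r=p+r(q-p)$. Then
$$
\begin{aligned}
h(p+\bar p)+h(q+\bar q)-h(p+\bar q)-h(q+\bar p)&=|q-p|^2\int_0^1\!\!\int_0^1h''(w_r+\overline{w_{r'}})\,dr\,dr'\\
&=\int_0^\infty|e^{-tp}-e^{-tq}|^2\,\frac{dt}{t^2}.
\end{aligned}
$$
Take $p=F_\mu(z)$ and $q=F_\nu(z)$, and average over $\mathbb T$. The left side becomes $2S_1(\mu,\nu)$. The right side vanishes only if $F_\mu=F_\nu$, in which case $\mu$ and $\nu$ have the same moments and are equal. ∎

## Appendix B: Supplemental Results

We use the following estimate twice. If a probability density on $\mathbb R^d$ satisfies $\varphi(\omega)\le C(1+|\omega|^2)^{-s}$, then
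$$
\varphi^{*n}(\omega)\le n\sup_{|\omega'|\ge|\omega|/n}\varphi(\omega')\le Cn^{2s+1}(1+|\omega|^2)^{-s}.\tag{10}
$$
Indeed, among $n$ vectors with sum $\omega$, one has length at least $|\omega|/n$.

### B.1 The Cost in Example 1.4(d) Is Sobolev

With $r=\lambda/(1+\lambda)$ we have $k_c=(1-r)(1+\kappa_1(x-y))$, where $\kappa_1=\sum_{n\ge1}r^n\kappa_0^n$. By (10), $\widehat\kappa_1\asymp(1+|\omega|^2)^{-s}$. It remains to modify the constant term outside $X-X$.

Choose an even $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to one on $X-X$, and put $\gamma_a(x)=e^{-|x|^2/a^2}$. The function $\gamma_a+\chi(1-\gamma_a)$ is positive and equals one on $X-X$. Its first summand has a nonnegative Schwartz Fourier transform. Its second summand tends to zero in the Schwartz space as $a\to\infty$. For large $a$, the function $\kappa=(1-r)\big(\gamma_a+\chi(1-\gamma_a)+\kappa_1\big)$ therefore satisfies Definition 1.1. ∎

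### B.2 Proof of Proposition 3.1

Let $\varepsilon=1$ and $X=[0,a]\times\{\pm1\}$. Choose an even positive definite $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$ and $-\chi''(0)<2$. Set
$$
k_c\big((x,i),(y,j)\big)=e^{-(x-y)^2}+\theta\,ij\,\chi(x-y),
$$
where $\theta>0$ is so small that $\theta|\chi(x)|<e^{-x^2}$ on $\mathbb R$. This kernel is strictly positive and positive definite. Its two summands act on the parts of a measure that are even and odd in $i$. It is universal, since the Gaussian and $\chi$ have almost everywhere positive Fourier transforms.

Let $\mu$ and $\nu$ be uniform on $\{0\}\times\{\pm1\}$ and $\{a\}\times\{\pm1\}$. At a Dirac mass we have $\mathbf J_\beta=0$. By (3), the curve $x\mapsto\delta_{(x,1)}$ has squared speed
$$
v^2=\frac{2-\theta\chi''(0)}{2(1+\theta)}<1.
$$
Move linearly from $\mu$ to $\delta_{(0,1)}$, follow this curve, and then move linearly to $\nu$. This gives $d_S(\mu,\nu)\le va+C'$ with $C'$ independent of $a$. Hence $d_S(\mu,\nu)<a$ for large $a$.

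A unique geodesic would be invariant under $i\mapsto-i$. For an invariant measure, $\beta$ is even in $i$, and it coincides with the corresponding function for the marginal on $[0,a]$ and the cost $|x-y|^2$. The even functions form a copy of the Gaussian RKHS, and $\mathbf J_\beta$ preserves evenness. An invariant curve thus has the same energy as its marginal for the quadratic cost. For that cost translations are minimizing (Lavenant et al., 2024, Section 5.3), so every curve from $\delta_0$ to $\delta_a$ has energy at least $a^2$. This contradicts $d_S(\mu,\nu)<a$. ∎

### B.3 Proof of Lemma 3.2

For a positive definite kernel $K$ and a signed measure $\xi$, write $\|\xi\|_K^2=\iint K\,d\xi\,d\xi$. We have $k^3=\sum_n\binom{n+2}2\langle b(x),b(y)\rangle^n$ and $\sum_n\binom{n+2}2^{-1}=2$. The Cauchy–Schwarz inequality gives
$$
\|m_\xi\|_1^2\le2\sum_n\tbinom{n+2}2\|(m_\xi)_n\|^2=2\|\xi\|_{k^3}^2=2\|\psi^{-3}\xi\|_{k_c^3}^2.
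$$
By (10), $\widehat{\kappa^3}\lesssim\widehat\kappa$, so $\|\cdot\|_{k_c^3}\lesssim\|\cdot\|_{k_c}$. The latter is the dual norm of the algebra $\mathcal H_c$, which contains $\psi^{-2}$. Therefore
$$
\|m_\xi\|_1\lesssim\|\psi^{-3}\xi\|_{k_c}\lesssim\|\psi^{-1}\xi\|_{k_c}=\|m_\xi\|.
$$
The embeddings $m_\xi$ are dense in $\mathcal H$, and Fatou's lemma extends the bound to all of $\mathcal H$. ∎

## References

- Agler, J. and McCarthy, J. E. (2000). Complete Nevanlinna–Pick kernels. *J. Funct. Anal.* 175.
- Aleman, A., Hartz, M., McCarthy, J. E. and Richter, S. (2022). Free outer functions in complete Pick spaces. arXiv:2203.08179.
- Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84.
- Brugnerotto, L., Lavenant, H. and Zhang, S. (2026). The Bures-Sinkhorn geometry as the entropic regularization of the Bures-Wasserstein geometry. arXiv:2612.34472.
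- Chandrasekhar, S. (1950). *Radiative Transfer.* Oxford University Press.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS.*
- Fuglede, B. and Topsøe, F. (2004). Jensen–Shannon divergence and Hilbert space embedding. *IEEE ISIT.*
- Janati, H., Muzellec, B., Peyré, G. and Cuturi, M. (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. arXiv:2006.02572.
- Jury, M. T. and Martin, R. T. W. (2018). Factorization in weak products of complete Pick spaces. arXiv:1806.05268.
- Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. *Jpn. J. Math.* 2.
- Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B. and Tamanini, L. (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987. Published in *Ann. Inst. H. Poincaré Anal. Non Linéaire* 43 (2026).
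- Lavenant, H., Luckhardt, J. and Schmitzer, B. (2026). Approximation and computation of the geodesic Sinkhorn distance. arXiv:2610.02007.
- Navas, P. (2026). The information geometry of the Sinkhorn divergence on a Hilbert manifold. arXiv:2610.39850.
- Popescu, G. (1995). Multi-analytic operators on Fock spaces. *Math. Ann.* 303.
- Saidi, T. L., Gunsilius, F. and Mena, G. (2026). Second-order Sinkhorn geometry and $\sqrt n$-inference. arXiv:2610.36488.
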